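# A RANK COUNTING PROOF FOR THE RANK TWO ABS-TYPE METHODS ON FULL ROW RANK LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

The ABS-type methods of Amini, Mahdavi-Amiri and Peyghami take the equations of a linear system in pairs. For $m$ equations of full row rank, and in exact arithmetic, they never break down and reach a solution in at most $\lfloor (m+1)/2\rfloor$ steps. We give a short proof of this result, and of the underlying properties of the Abaffian matrices, for all admissible parameters. The linear independence on which the methods depend is obtained from one rank inequality, with no computation involving the update formula.

## 1. INTRODUCTION

The ABS class of Abaffy, Broyden and Spedicato [1, 2] consists of direct methods for the system

$$Ax=b, \tag{1.1}$$

with $A=[a_1,\dots,a_m]^T\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. A basic ABS step takes in one equation and makes a rank one change in an auxiliary matrix, the Abaffian. This change is an instance of the rank reduction of Wedderburn and Egerváry (see [5, 6, 8, 9]).

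Amini, Mahdavi-Amiri and Peyghami [3] found a rank two update with which a step takes in two equations. Their main result is that, when $A$ has full row rank, the process is well defined and its $i$-th iterate satisfies equations $1,\dots,2i$. The difficulty lies in excluding a breakdown. For this they prove, by an induction on linear relations, that the Abaffian keeps the remaining rows independent.

Here that induction is replaced by a count. The $i$-th Abaffian $H_i$ differs from a nonsingular matrix by a matrix of rank at most $2i+1$, so $H_iA^T$ can fall short of full column rank by at most $2i+1$. By construction it has $2i$ zero columns and one repeated column. These account for the whole loss, so the other columns are independent.

Section 2 describes the methods and proves the result from first principles. Theorems 1, 2 and 3 below contain the theorems with the same numbers in [3], and Theorem 4 gives termination and the general solution. The step size is the one derived in [3]; Remark 2 notes a slip in its printed algorithms. Section 3 deals with the compressed Abaffian, and Section 4 compares the proof with earlier ones. Rank deficient systems and rounding errors are not considered.

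## 2. THE RANK TWO UPDATE AND THE RANK COUNT

Write $R(\cdot)$ and $N(\cdot)$ for range and null space. The basic ABS algorithm keeps a solution $x$ of the equations already treated and a matrix $H$ that annihilates their coefficient vectors. A move along any direction $H^Tz$ then preserves those equations. To take in the equation $a_j^Tx=b_j$, one chooses $z$ and $w$ with $z^THa_j\ne0$ and $w^THa_j=1$, and sets

$$x\leftarrow x-\frac{a_j^Tx-b_j}{z^THa_j}\,H^Tz,\qquad H\leftarrow H-Ha_jw^TH .$$

The idea of [3] is that one move serves two equations, provided that their residuals agree and their coefficient vectors have the same image under $H$. We describe the construction for $m=2l$.

**REMARK 1.** If $m$ is odd, adjoin, as in [3], a new unknown and a last equation setting it to zero. Full row rank is preserved, and dropping the new unknown recovers exactly the solutions of (1.1). For either parity the number of pairs is $l=\lfloor (m+1)/2\rfloor$.

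The residuals are made to agree as follows. Let $\alpha$ and $\beta$ be the values of $a_j^Tx-b_j$ for the two equations of a pair.

- If $\alpha\beta\neq0$, multiply the first equation by $\beta$ and the second by $\alpha$.
- If just one equation has zero residual, add the other equation to it.
- If $\alpha=\beta=0$, do nothing.

We call this *equalising* the pair at $x$. It is an invertible operation within the pair. It therefore preserves the rank of $A$ and, for every $k$, the solution set of the first $2k$ equations.

To make the images agree, let

$$C_0=[\,a_2-a_1\,],\qquad C_i=[\,a_{2i-1},\ a_{2i+2}-a_{2i+1}\,]\quad(0<i<l),\qquad C_l=[\,a_{2l-1}\,]. \tag{2.1}$$

Start from any nonsingular $H_{-1}\in\mathbb R^{n\times n}$. For $i=0,\dots,l$, choose a matrix $W_i$ of the same size as $C_i$ with

$$W_i^TH_{i-1}C_i=I, \tag{2.2}$$

and put

$$H_i=H_{i-1}-H_{i-1}C_iW_i^TH_{i-1}. \tag{2.3}$$

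For $0<i<l$ this is the rank two update [3, (2.16), (2.17)], the columns of $W_i$ being its two parameter vectors. For $i=0$ and $i=l$ it gives the rank one updates [3, (2.20), (2.21)]. We say that $H_i$ is *generated from* $A$ if it arises from a nonsingular $H_{-1}$ by (2.1)–(2.3) with indices $0,\dots,i$. Nothing is assumed about later indices.

By (2.2) and (2.3), $H_i$ annihilates the columns of $C_i$ and everything that $H_{i-1}$ annihilates. So it annihilates all columns of $C_0,\dots,C_i$. These are $a_{2k}-a_{2k-1}$ and $a_{2k-1}$ for $1\le k\le i$, together with $a_{2i+2}-a_{2i+1}$ if $i<l$. This proves the first theorem.

**THEOREM 1.** *Let $m=2l$ and let $H_i$ be generated from $A$. If $0\le i<l$, then*

$$H_iA^T=[\,\underbrace{0,\dots,0}_{2i},\ h_i,\ h_i,\ H_ia_{2i+3},\dots,H_ia_m\,],\qquad h_i=H_ia_{2i+1}. \tag{2.4}$$

*If $i=l$, then $H_lA^T=0$.*

The methods can now be stated.

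**ALGORITHM 1** ([3]; $A$ has full row rank and $m=2l$).

(0) Take any $x_0\in\mathbb R^n$ and any nonsingular $H_{-1}\in\mathbb R^{n\times n}$. Perform steps (1)–(3) for $i=0,\dots,l-1$, and then step (4).

(1) Equalise equations $2i+1$ and $2i+2$ at $x_i$, overwriting them in $A$ and $b$. Let $\rho_i$ be their common residual.

(2) Choose $W_i$ satisfying (2.2), and form $H_i$ by (2.3).

(3) With $h_i=H_ia_{2i+1}$, choose $z_i$ such that $z_i^Th_i\neq0$, and set

$$\gamma_i=\frac{\rho_i}{z_i^Th_i},\qquad x_{i+1}=x_i-\gamma_iH_i^Tz_i .$$

(4) If the general solution is wanted, choose $W_l$ and form $H_l$ as in step (2).

**REMARK 2.** The numerator $\rho_i$ is the one required by [3, (2.7)]. When exactly one of the original residuals is zero, the algorithms printed in [3] use $\rho_i^2$ instead. This would leave the residual $\rho_i-\rho_i^2$, so it should be read as $\rho_i$.

The next theorem is the heart of the matter.

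**THEOREM 2.** *Let $A$ have full row rank $m=2l$, and let $H_i$ be generated from $A$, where $0\le i<l$. Then the vectors $H_ia_j$, $2i+2\le j\le m$, are linearly independent. The first of them equals $H_ia_{2i+1}$.*

PROOF: The passage from $H_{-1}$ to $H_i$ consists of one correction of rank at most one and $i$ corrections of rank at most two. Since rank is subadditive,

$$\operatorname{rank}(H_iA^T)\ \ge\ \operatorname{rank}(H_{-1}A^T)-(2i+1)\ =\ m-2i-1 .$$

By (2.4), the $m-2i-1$ vectors in question, the first of which is $h_i$, span the range of $H_iA^T$. Hence they are a basis of it. ∎

**COROLLARY 1.** *Let $A$ have full row rank $m=2l$. Then (2.2) can be solved for $W_0$. If $H_i$ is generated from $A$ and $0\le i<l$, then $h_i\ne0$ and (2.2) can be solved for $W_{i+1}$.*

PROOF: Condition (2.2) asks for a left inverse, and any matrix with independent columns has one. The single column $H_{-1}(a_2-a_1)$ of $H_{-1}C_0$ is nonzero. The columns of $H_iC_{i+1}$ are $h_i=H_ia_{2i+2}$ and, if $i+1<l$, the vector $H_ia_{2i+4}-H_ia_{2i+3}$. They are independent by Theorem 2. ∎

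The same count gives the ranks of the Abaffians.

**THEOREM 3.** *Let $A$ have full row rank $m=2l$, and let $H_i$ be generated from $A$, where $0\le i\le l$. Put $k_i=2i+1$ for $i<l$, and $k_l=m$. Then*

$$\dim N(H_i)=k_i,\qquad \dim R(H_i)=n-k_i .$$

PROOF: The matrices $C_0,\dots,C_i$ have $k_i$ columns in all. So $H_i$ differs from the nonsingular $H_{-1}$ by a matrix of rank at most $k_i$, and $\dim N(H_i)\le k_i$. By Theorem 1, $H_i$ maps the $m$-dimensional space $R(A^T)$ onto a space of dimension at most $m-k_i$, so $\dim N(H_i)\ge k_i$. ∎

It remains to follow the iterates.

**THEOREM 4.** *Let $A$ have full row rank $m=2l$. Every choice required in Algorithm 1 can be made, whatever the earlier choices were. For $0\le i\le l$, the iterate $x_i$ satisfies the first $2i$ equations of the original system (1.1). The solutions of (1.1) are exactly the vectors $x_l-H_l^Ts$, $s\in\mathbb R^n$.*

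PROOF: Each pair of rows is equalised once, before it is used in any update. So at every moment the current $A$ has full row rank, and the Abaffians already formed are generated from it. By Corollary 1, each $W_i$ and $z_i$ exists when it is called for.

Suppose that $x_i$ satisfies the first $2i$ equations, which is vacuous for $i=0$. By step (1) and (2.4), in iteration $i$ we have

$$\begin{aligned}
Ax_i-b&=(0,\dots,0,\ \rho_i,\ \rho_i,\ \dots)^T,\\
AH_i^Tz_i&=(0,\dots,0,\ z_i^Th_i,\ z_i^Th_i,\ \dots)^T,
\end{aligned}$$

with $2i$ initial zeros in each. The residual $Ax_{i+1}-b$ is the first vector minus $\gamma_i$ times the second, so its first $2i+2$ entries vanish. Equalising does not change the solution set of these $2i+2$ equations, so $x_{i+1}$ satisfies the original ones too.

Finally, $AH_l^T=0$ by Theorem 1 and $\operatorname{rank}H_l=n-m$ by Theorem 3. Hence $R(H_l^T)=N(A)$, which gives the general solution. ∎

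By Remark 1, a full row rank system with any number $m$ of equations is therefore solved in at most $\lfloor (m+1)/2\rfloor$ steps.

## 3. THE COMPRESSED ABAFFIAN

Let $A$ again have full row rank $m=2l$. The second algorithm of [3] chooses $W_i$ so that rows of the Abaffian vanish and can be discarded. Theorem 4 holds for all admissible parameters, so we need only verify this choice.

By the proof of Corollary 1, $H_{i-1}C_i$ has $q$ independent columns, where $q$ is 1 or 2. Hence some $q$ of its rows form a nonsingular matrix $B$. Write $B=E^TH_{i-1}C_i$, where $E$ consists of the corresponding columns of the identity, and take

$$W_i^T=B^{-1}E^T .$$

Selecting the rows to maximise $|\det B|$ gives the parameters of [3, Algorithm 2], with the denominator $M$ there read as the signed determinant. Condition (2.2) holds, and

$$E^TH_i=E^TH_{i-1}-BB^{-1}E^TH_{i-1}=0 .$$

Thus the selected rows vanish in $H_i$. They were nonzero in $H_{i-1}$, since $B$ is nonsingular. Also, by (2.3), zero rows of $H_{i-1}$ stay zero.

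If this choice is made at every index, then $H_i$ has $k_i$ zero rows, and its other rows are independent by Theorem 3. The entries of $z_i$ and the rows of $W_{i+1}$ in those $k_i$ positions are only ever multiplied by zero. They can be deleted, along with the zero rows of $H_i$, without changing the iterates or the surviving rows. So the compressed algorithm also solves (1.1) in $l$ steps, and the $n-m$ surviving rows of $H_l$ give a basis of $N(A)$.

## 4. COMPARISON WITH EARLIER PROOFS

The methods, their compression and the results proved above are due to Amini, Mahdavi-Amiri and Peyghami [3]; for later variants see [4]. The verification of Theorem 1 and Section 3 are their constructions in matrix notation, and the residual argument in Theorem 4 is the usual one for ABS methods. The simplification lies in Theorems 2 and 3.

In [3], Theorem 2 is proved by induction on $i$. The update is substituted into a general linear relation, auxiliary coefficients are introduced, and the terms are regrouped until the induction hypothesis applies. This is done once for the initial rank one update and again for the rank two update. Theorem 3 is then referred to a lemma on passing from the rows to their successive differences.

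The shortest other route known to us uses the identity behind Wedderburn's rank reduction formula [9, p. 69] and its block form (see [5], and the proofs of Lemma 1.1 and Theorem 5.1 in [7]). In our notation it reads

$$N(H_i)=N(H_{i-1})\oplus R(C_i).$$

A self-contained proof of Theorem 2 along these lines has three parts:

1. Check that $H_i$ annihilates the right-hand side.
2. Solve $H_iv=0$ by means of (2.3) to get the reverse inclusion, and iterate to determine $N(H_i)$.
3. Change basis in the row space to show that the remaining rows are independent modulo $N(H_i)$.

The present proof keeps only the first part, which is Theorem 1. One application of the textbook inequality $\operatorname{rank}(X+Y)\le\operatorname{rank}X+\operatorname{rank}Y$ replaces the other two. No null space has to be determined in order to exclude breakdown, and no independence statement is carried from one step to the next. Nor does the form of the update enter the count: for $A$ of full row rank, it applies to any matrix that has the pattern (2.4) and differs from a nonsingular matrix by a matrix of rank at most $2i+1$.
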